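# Hardness of Learning Bayesian Networks through Unknown Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network with $N$ variables on a known sparse graph can be learned in polynomial time. This remains true when every variable is read through its own noisy sensor, provided that the sensors are known and well conditioned. When the sensors are unknown, $\tilde O(N)$ samples still suffice to learn the law of the readings. We show that the problem nevertheless becomes computationally intractable, even with constant degrees and alphabets. First, fitting a network to constant accuracy is NP-hard at every positive rate of sensor error, however small. Second, unknown well-conditioned sensors can conceal the inner workings of any sampling circuit. As a consequence, if one-way functions exist, an efficient learner for sensors with condition number $1/\alpha$ needs $N^{\Omega(\log(1/\alpha))}$ samples, even if it may output an arbitrary sampler.

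## 1 Introduction

We study a learner who must estimate a high-dimensional distribution from corrupted measurements. The underlying variables form a Bayesian network whose graph is known. Each variable is reported by a separate sensor, which errs independently of the others. The learner sees only the readings and aims to model their joint law.

Without measurement error this is an easy problem, since each conditional probability table can be estimated by counting [1]. Known sensors add little difficulty, because their effect on a small marginal can be inverted [2]. Efficient algorithms also exist for Ising models with known failure rates [3].

In many applications the sensors have *not* been calibrated. The parameters may then fail to be identifiable [4], but the law of the readings is still a well-defined target. On trees there is a successful theory. Hidden Markov models and phylogenies can be learned in polynomial time when their transition and emission matrices are well conditioned [5, 6]. Tree Ising models can be recovered, up to a small equivalence class, under unknown flip rates [7]. For general Bayesian networks there are heuristic corrections [8]. To our knowledge it has remained open whether well-conditioned sensors permit efficient learning on every known sparse graph.

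Existing lower bounds do not answer this question. They rely on completely hidden variables or singular matrices [5, 9, 10], on growing alphabets and data from outside the model [11], or on an unknown graph [12]. In particular, the usual cryptographic constructions store a secret key in the tables. A known invertible sensor on every variable gives that key away after polynomially many samples.

We answer the question in the negative with two reductions. The first shows that learning within the model class is NP-hard, even for two-layer networks with positive tables and almost perfect sensors. It builds on a known non-uniqueness of $5\times3\times3$ tensor decompositions [13].

The second reduction applies to learners that may output any sampler. Its main ingredient is a tree network that turns the choice between two sensors into a secret-shared bit, without revealing that choice. We feed such bits to the leakage-tolerant circuits of Ananth, Ishai and Sahai [14], which build on [15, 16].

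## 2 Problem formulation

Let $G$ be a directed acyclic graph on $N$ nodes. Node $v$ has a latent alphabet $\mathcal X_v$, a reading alphabet $\mathcal O_v$, a *table* $P_v(x_v\mid x_{\mathrm{pa}(v)})$ and a *sensor* $O_v(o_v\mid x_v)$. We call this collection a *sensed network*. Its *observed law* is
$$Q(o)=\sum_x\prod_v P_v(x_v\mid x_{\mathrm{pa}(v)})\,O_v(o_v\mid x_v).$$
A network is *bounded* if all in-degrees and out-degrees are at most 3 and all alphabets have at most 272 symbols.

A learner receives $G$, the alphabets and independent samples from $Q$. It has *accuracy* $\epsilon$ if, with probability at least $2/3$, it outputs a hypothesis $\hat Q$ with $d_{\rm TV}(\hat Q,Q)\le\epsilon$. A *proper* learner outputs a sensed network on $G$ with the given alphabets and rational entries. Its sensors may be arbitrary. An *improper* learner outputs any Boolean circuit that samples from $\hat Q$.

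A bounded network has $O(N)$ parameters. Minimum distance estimation over a grid therefore learns it properly from $\tilde O(N/\epsilon^2)$ samples [17]. Our concern is with running time.

Logarithms are to base 2. We allow algorithms to flip coins of rational bias, which fair coins simulate with exponentially small error.

## 3 Revealing sensors

A sensor should not destroy information about the distribution of its variable. We view it as a column-stochastic matrix and use the $\ell_1$ form of a condition that is standard for partially observed models [6, 18].

**Definition 1** (Revealing sensors). A sensor $O$ is *$\alpha$-revealing* if $\|Oz\|_1\ge\alpha\|z\|_1$ for every real vector $z$.

**Definition 2** (Accurate sensors). A sensor is *$\eta$-accurate* if its two alphabets coincide and $O(x\mid x)\ge1-\eta$ for every $x$.

An $\eta$-accurate sensor is $(1-2\eta)$-revealing. The following folklore bound is our baseline. We include its proof in Appendix B.

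**Proposition 1** (Learning with known sensors). *If the sensors of a bounded network are $\alpha$-revealing and are given to the learner, then it can be learned properly to accuracy $\epsilon$ in time $\mathrm{poly}(N,1/\alpha,1/\epsilon)$.*

## 4 Results

We begin with proper learning, where any amount of unknown noise is enough for hardness.

**Theorem 1** (Proper learning is NP-hard at every noise level). *For every $\eta>0$ there are constants $\epsilon,p_0>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time proper learner has accuracy $\epsilon$ on all bounded two-layer networks with $\eta$-accurate sensors and table entries at least $p_0$.*

For improper learning we prove a general embedding. A *keyed sampler* $S$ is a Boolean circuit that takes a key $\theta$, flips fair coins and outputs a string $y$. We write $S(\theta)$ for this random output.

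**Theorem 2** (Revealing sensors can hide any sampler). *There are absolute constants $\alpha_0,c>0$ for which the following holds. Let $S$ be a keyed sampler of size at most $n$, and let $1/n\le\alpha\le\alpha_0$. In time $\mathrm{poly}(n)$ one can construct*

- *a graph $G$ with $n\le N\le n^4$ nodes, some of them marked as outputs;*
- *for any given key $\theta$, a bounded network on $G$ with $\alpha$-revealing sensors and observed law $Q_\theta$;*
- *a randomized polynomial-time simulator $\mathrm{Sim}$, which extends a string $y$ on the output nodes to readings on all nodes.*

*The graph, the alphabets and the simulator do not depend on $\theta$, and for every $\theta$,*
$$d_{\rm TV}\big(Q_\theta,\ \mathrm{Sim}(S(\theta))\big)\le\Delta:=N^{-c\log(1/\alpha)}.\tag{1}$$
*Once the simulator's coins are fixed, each reading depends on $O(\log^5n)$ bits of $y$.*

Thus a learner who has a revealing sensor on every internal variable learns essentially nothing beyond the output of $S$. This gives a lower bound for all efficient learners.

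**Corollary 1** (Improper learning is hard). *Suppose one-way functions exist, and fix $\alpha\le\alpha_0$. No polynomial-time learner that uses at most $N^{(c/2)\log(1/\alpha)}$ samples has accuracy $1/2$ on all bounded networks with $\alpha$-revealing sensors.*

In particular, no learner runs in time $f(\alpha)N^{O(1)}$, for any function $f$. If $\alpha=\alpha(N)$ tends to zero, however slowly, then no learner runs in polynomial time. Both statements follow by choosing a small enough constant $\alpha$ in Corollary 1.

The algorithms for trees work by matching small marginals. We can rule out such methods, and all statistical query methods [19], with no computational assumption. A statistical query of tolerance $\tau$ returns the mean of a $[0,1]$-valued function of the readings to within $\tau$.

**Corollary 2** (Marginals and statistical queries fail). *For all large $n$ and $1/n\le\alpha\le\alpha_0$, each of the following holds for bounded $\alpha$-revealing networks on some graph with $n\le N\le n^4$ nodes.*

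1. *Two observed laws are at distance at least $1-2\Delta$, although their marginals on any $N^{1/5}$ nodes are within $2\Delta$.*
2. *Learning to accuracy $1/5$ takes $2^{\Omega(N^{1/4})}$ statistical queries of tolerance $2\Delta$.*

In both constructions each sensor is one of at most two matrices, and these may be given to the learner. One unknown bit per sensor is all that separates our lower bounds from Proposition 1.

## 5 Ambiguous explanations

Both reductions need different latent models that explain the same readings. We collect two sources of such ambiguity.

Let $a_1=(2,1,1)^\top/4$ and $b_1=(1,2,2)^\top/5$. Let $a_i,b_i$ be their cyclic shifts with the exceptional entry in position $i$. For the six *labels* $i\pm$, $i\in\{1,2,3\}$, put
$$X^{i+}=a_ib_i^\top,\qquad X^{i-}=b_ia_i^\top.$$
Writing $J$ for the all-ones matrix, direct addition gives
$$X^*:=\tfrac13\sum_iX^{i+}=\tfrac1{60}(7J-I)=\tfrac13\sum_iX^{i-}.\tag{2}$$
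Let $\Omega=\{2+,3+,2-,3-,*\}$. The next lemma is an explicit instance of the phenomenon described in [13].

**Lemma 1** (Six rank-one matrices). *The five matrices $X^o$, $o\in\Omega$, are linearly independent. The only rank-one matrices in their span whose entries sum to one are the six $X^{i\pm}$.*

*Proof.* All these matrices satisfy the linear conditions
$$X_{11}=X_{22}=X_{33}=:d,\qquad X_{12}+X_{23}+X_{31}=X_{21}+X_{32}+X_{13}=\tfrac72d.$$
Let $X=xy^\top$ satisfy them. If $d=0$, then $x$ and $y$ have disjoint supports, so $X$ is supported on the two off-diagonal entries of one row or column. These lie in different cyclic sums, so $X=0$.

Otherwise scale to $d=1$. The numbers $(r_1,r_2,r_3)=(X_{12},X_{23},X_{31})$ determine $X$. They have product 1, sum $7/2$ and sum of reciprocals $7/2$, so they are an ordering of $(2,1,\frac12)$. The three even orderings give the $X^{i+}$ and the three odd ones give the $X^{i-}$. This proves the second claim.

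Now suppose $\sum_\pi c_\pi X^\pi=0$, where $\pi$ ranges over the six orderings. Then $\sum_\pi c_\pi r_k(\pi)^m=0$ for each position $k$ and each $m\in\{-1,0,1\}$. By the Vandermonde determinant, $c_\pi+c_{\pi'}=0$ whenever two distinct orderings agree in a position. Every even ordering agrees with every odd one in some position. Hence (2) is the only dependence, and the six matrices span a space of dimension five. By (2), the five $X^o$ span the same space. ∎

Changes of basis that preserve the output law are classical for hidden Markov models [20]. Our second lemma shows that revealing sensors can absorb such a change even when it has large negative entries. We write $[s]$ for the point mass at $s$, and $\odot$ for the entrywise product.

**Lemma 2** (Sensors from a signed symmetry). *Let $r\le2^{-18}$ and $|\mathcal S|\le136$. Let $\lambda_0,\lambda_1\in[r/8,1]^{\mathcal S}$. Let $\Phi$ be a matrix with $\Phi^2=I$, $\Phi\lambda_0=\lambda_1$ and entries at most $r^{-4}$ in absolute value. Then there are $r^{10}$-revealing sensors $O_0,O_1$ from $\mathcal S$ to $\mathcal S\times\{+,-\}$ such that, for every reading $o$,*
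$$\lambda_1\odot O_1(o\mid\cdot)=\Phi\big(\lambda_0\odot O_0(o\mid\cdot)\big).$$

*Proof.* Put $\gamma=r^5/8$, $\Phi^0=I$ and $\Phi^1=\Phi$, and define
$$O_\theta\big((s,\pm)\mid x\big)=\frac1{2|\mathcal S|}\left(1\pm\gamma\,\frac{(\Phi^\theta[s])(x)}{\lambda_\theta(x)}\right).$$
These numbers are nonnegative and sum to one over the readings. We have $\lambda_\theta\odot O_\theta((s,\pm)\mid\cdot)=\Phi^\theta(\lambda_0\pm\gamma[s])/(2|\mathcal S|)$, which gives the identity.

Subtracting row $(s,-)$ from row $(s,+)$ shows that
$$\|O_\theta z\|_1\ge\frac\gamma{|\mathcal S|}\big\|(\Phi^\theta)^\top(z/\lambda_\theta)\big\|_1\ge\frac{\gamma r^4}{|\mathcal S|^2}\|z\|_1\ge r^{10}\|z\|_1.$$
The middle step uses that $(\Phi^\theta)^\top$ is its own inverse and has $\ell_1$ operator norm at most $|\mathcal S|r^{-4}$. ∎

## 6 Constructions

### 6.1 A network for a formula

Satisfiability is NP-complete when each clause has at most three variables and each variable occurs at most three times [21]. The incidence graph of such a formula is simple and bipartite, with degrees at most three. We assign a value $t_e\in\{+,-\}$ to each edge $e\in E$. A variable vertex requires its edges to agree, and a clause vertex requires them to satisfy the clause. A *solution* is an assignment that meets every requirement.

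Fix a rational $0<\rho\le\min\{\eta/2,1/22\}$. Given a solution $t$, we build a network $M_t$ with a root for each edge and a child for each vertex. The parents of a vertex are its edges.

**Roots.** Root $e$ has a latent label and a reading $o_e\in\Omega$ with the following joint law.

- With probability $1-\rho$, the reading is uniform on $\Omega\setminus\{*\}$ and the label equals the reading.
- With probability $\rho$, the reading is $*$ and the label is uniform on $\{1t_e,2t_e,3t_e\}$.

We store the label $1t_e$ as the latent symbol $*$, so the latent alphabet is also $\Omega$. The resulting sensor errs with probability at most $2\rho\le\eta$. The law $q$ of the reading does not depend on $t_e$. By (2), for either value of $t_e$,
$$\mathbb E\big[X^{\text{label of }e}\mid o_e\big]=X^{o_e}.\tag{3}$$

**Children.** Write the matrix of the label of $e$ as $xy^\top$ with probability vectors $x,y$. The edge presents $x$ to its variable vertex and $y$ to its clause vertex.

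Fix a vertex $j$, and let $x_e$ be the vector that edge $e$ presents to it. Under the labels $1+$ and $1-$, the coordinate $x_e[1]$ takes the values $\frac12$ and $\frac15$ in some order. Call these values $z_e(+)$ and $z_e(-)$. Under all other labels it is $\frac14$ or $\frac25$. For an assignment $u$ to the edges at $j$, put
$$D_u=\sum_{e\ni j}\big|x_e[1]-z_e(u_e)\big|.$$
Each $z_e(u_e)$ is an endpoint of $[\frac15,\frac12]$, so on the possible labels $D_u$ is an affine function of the $x_e$. It is zero at the labels $(1u_e)_{e\ni j}$ and lies in $[\frac1{20},\frac9{10}]$ at all others.

Child $j$ has a perfect sensor, and we write $c_j$ for its reading. Its table $P_j$ assigns

- weight $x_e[l]/20$ to a symbol $(e,l)$, for each edge $e\ni j$ and each $l\in\{1,2,3\}$;
- weight $(D_u-\frac1{40})/20$ to a symbol $u$, for each $u$ that violates the requirement at $j$;
- the remaining weight to one further symbol.

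There are at most 18 symbols. These formulas are defined for all combinations of the six labels, and they satisfy:

> **(P)** If the labels at $j$ are $(1u_e)_{e\ni j}$ for a violating assignment $u$, then the weight of $u$ is negative. Otherwise all weights are at least $1/800$.

Since $t$ is a solution, $M_t$ is a valid network. Its table entries are at least $p_0=\min\{\rho/3,1/800\}$.

### 6.2 A tree for a secret bit

Fix $r\le2^{-18}$. A *bond* is a pair $(\sigma,\phi)\in\mathcal B=\{\pm1\}\times\{0,1\}$, consisting of a sign and a flag. It is *flagged* if $\phi=1$. We use the basis
$$\xi_\phi=\tfrac12\big([+,\phi]+[-,\phi]\big),\qquad\omega_\phi=\tfrac12\big([+,\phi]-[-,\phi]\big)$$
of $\mathbb R^{\mathcal B}$, so that $[\sigma,\phi]=\xi_\phi+\sigma\omega_\phi$. Multiple subscripts denote tensor products.

Define a linear map $\Lambda$ from one bond to three by
$$\begin{aligned}\Lambda\xi_0&=\xi_{000},&\qquad\Lambda\xi_1&=(1-14r)\,\xi_{000}+2r\sum_{\phi\ne000}\xi_\phi,\\ \Lambda\omega_0&=\omega_{000},&\Lambda\omega_1&=r(\omega_{110}+\omega_{101}+\omega_{011})-2r^2\omega_{111}.\end{aligned}$$
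This is a Markov kernel. An unflagged bond produces three unflagged bonds whose signs are uniform subject to having product $\sigma$. A flagged bond produces each of the 64 triples with probability at least $r/8$. The support $\mathcal S$ of the matrix $\Lambda$ therefore has $2\cdot4+2\cdot64=136$ elements.

For $\theta\in\{0,1\}$ define a distribution on bonds, with all entries at least $1/8$, by
$$\nu_\theta=\tfrac12(\xi_0+\xi_1)+\tfrac14(-1)^\theta(\omega_0-2r\omega_1).$$

Let $\Gamma$ be the linear map that fixes $\xi_0,\xi_1,\omega_0$ and sends $\omega_1$ to $\omega_0/r-\omega_1$. In the original basis,
$$\Gamma[\sigma,0]=[\sigma,0],\qquad\Gamma[\sigma,1]=[-\sigma,1]+\frac\sigma{2r}\big([+,0]-[-,0]\big).\tag{4}$$

To interpret these definitions, identify $\omega_0$ with the polynomial $1$ and $\omega_1$ with $z/r$, using one variable for each bond. On the span of the $\omega$'s, $\Gamma$ is the substitution $z\mapsto1-z$, and $\Lambda$ is the substitution
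$$z\mapsto\mathrm{Maj}(z_1,z_2,z_3)=z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3.$$
Majority is self-dual and $\Gamma$ fixes the $\xi$'s. Therefore
$$\Gamma^2=I,\qquad\Gamma^{\otimes3}\Lambda\Gamma=\Lambda,\qquad\Gamma\nu_0=\nu_1.\tag{5}$$

The *tree for $\theta$* has a root holding a bond drawn from $\nu_\theta$, followed by $h$ levels with $1,3,\dots,3^{h-1}$ nodes. Each bond produced at one level is passed to its own node at the next. A node that receives $x$ draws $y\sim\Lambda(\cdot\mid x)$ and holds $(x,y)\in\mathcal S$. The last level produces $3^h$ *final bonds*.

The root has the sensor $O_\theta$ of Lemma 2, with $\lambda_\theta=\nu_\theta$ and $\Phi=\Gamma$. Every other node has the sensor $O_\theta$ of Lemma 2, with $\lambda_0=\lambda_1=\Lambda$ and $\Phi(M)=\Gamma^{\otimes3}M\Gamma$.

This second $\Phi$ does preserve the matrices supported on $\mathcal S$. By (4) it leaves their columns at unflagged bonds unchanged, and the other columns are unconstrained. Its entries are products of four entries of $\Gamma$, so they are at most $r^{-4}$ in absolute value.

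### 6.3 A circuit that tolerates leaks

Our circuits consist of fair coins and of gates with at most two input bits and at most two output bits. Each wire has one producer and one consumer, so copying is done by a gate. The size $|C|$ counts gates (including coins), inputs and outputs.

The *$(p,\beta)$-leakage* of an execution has one entry for each of these. Independently, each gate is *opened* with probability $p$, showing the values on its wires, and each input is shown with probability $\beta$. All outputs are shown.

The following is a version of the leakage tolerance theorem of [14]. We give a proof by their method in Appendix A.

**Lemma 3** (Leakage tolerance). *There is an absolute constant $k\ge2$ with the following property. For any circuit $C$, integer $s\ge1$ and rational $p\le1/(2k^2)$, there is a circuit $C_s$ of size at most $k^s|C|$ that computes the same randomized function. There are also $p'\le2^{-2^s}$, $\beta\le2kp$ and a randomized map which, on every input, turns the $(p',\beta)$-leakage of $C$ into an exact sample of the $(p,0)$-leakage of $C_s$.*

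*The circuit and the map take time polynomial in $k^s|C|$ and the length of $p$. The map copies the outputs. With its coins fixed, each entry that it produces depends on at most $5^s$ entries that it receives.*

## 7 Analysis

### 7.1 Sampling without a solution

The reduction for Theorem 1 must supply samples from $M_t$ without knowing $t$. It does so by solving a few small pieces of the formula afresh for each sample, in the manner of Beck's algorithm for the local lemma [22].

**Lemma 4** (Sampling the observed law). *For a satisfiable formula, all the networks $M_t$ have the same observed law $Q$. Given only the formula and $T$, one can sample in time $\mathrm{poly}(|E|,T)$ from a law within $1/10$ of $Q^{\otimes T}$.*

*Proof.* An affine function of a probability vector can be written as a linear function of it. Hence $\prod_jP_j(c_j\mid\cdot)$ is bilinear in the two vectors that each edge presents. It is therefore a multilinear function $F_c$ of the label matrices. The labels are independent given the readings of the roots, so (3) gives
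$$Q(c\mid o)=F_c\big((X^{o_e})_{e\in E}\big).\tag{6}$$
This does not depend on $t$. The calculation is valid for any assignment $t$, even one that is not a solution and is chosen after seeing $o$.

To sample, draw $o\sim q^{\otimes E}$ and let $R=\{e:o_e=*\}$. By exhaustive search in each connected component of $R$, find an assignment on $R$ that satisfies every vertex all of whose edges lie in $R$. One exists because the formula is satisfiable. Draw the labels given $o$ using this assignment.

Edges outside $R$ never have label $1\pm$. By (P), every table is positive at the labels drawn, so we can draw the $c_j$ from the tables. By (6) the result has law $Q$.

Each edge meets at most four others, so it lies in at most $11^m$ connected sets of $m$ edges. The probability that $R$ has a component with $m$ or more edges is thus at most $|E|(11\rho)^m\le|E|2^{-m}$. Take $m=\lceil\log(10|E|T)\rceil$ and abort if this happens in any of the $T$ samples. Each search then examines at most $2^m$ assignments. ∎

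### 7.2 Decoding a proper hypothesis

Given a proper hypothesis, let $A_e(o,s)$ be its probability that root $e$ has reading $o$ and latent value $s$. If this $5\times5$ matrix is invertible, put
$$\hat X_e(s)=\sum_oA_e^{-1}(s,o)\,q(o)X^o.$$
Set $\hat t_e=+$ if some $\hat X_e(s)$ is strictly closer to $X^{1+}$, in Frobenius norm, than to the other five label matrices. In all other cases set $\hat t_e=-$.

**Lemma 5** (Accurate hypotheses contain a solution). *There is $\epsilon>0$, depending only on $\rho$, such that $\hat t$ is a solution whenever the hypothesis is within $\epsilon$ of $Q$.*

*Proof.* Fix a vertex $j$. Consider the marginal of $\big((o_e)_{e\ni j},c_j\big)$ and, for each edge $e=\{j,j'\}$, the marginal of $(o_e,c_j,c_{j'})$. Suppose first that the hypothesis matches these marginals of $Q$ exactly.

Fix an edge $e\ni j$. Under $Q$, the probability that $o_e=o$, its variable vertex shows $(e,l)$ and its clause vertex shows $(e,l')$ is $q(o)X^o_{ll'}/400$. The two endpoints share no parent other than $e$. In the hypothesis, these three readings are therefore independent given the latent value $s$ of $e$. So there are vectors $x_s,y_s$ with
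$$q(o)X^o=\sum_sA_e(o,s)\,x_sy_s^\top\qquad\text{for all }o\in\Omega.\tag{7}$$

By Lemma 1 the five left-hand sides are independent. Hence $A_e$ is invertible, and the matrices $\hat X_e(s)=x_sy_s^\top$ form a basis of the same span. Summing the entries in (7) and comparing with $q(o)=\sum_sA_e(o,s)$ shows that each has entry sum one. By Lemma 1 they are five distinct label matrices. At least one of $X^{1+}$ and $X^{1-}$ is among them, and by the decoding rule $X^{1\hat t_e}$ is.

Regard $P_j(c\mid\cdot)$ as a multilinear function of the matrices on the edges at $j$. Let $f(c\mid s)$ be the hypothesis's law of $c_j$ given the latent values of these edges. Equality of the first marginal says that
$$P_j\big(c\mid(q(o_e)X^{o_e})_{e\ni j}\big)=\sum_sf(c\mid s)\prod_{e\ni j}A_e(o_e,s_e).$$
Inverting each $A_e$ gives $P_j\big(c\mid(\hat X_e(s_e))_{e\ni j}\big)=f(c\mid s)\ge0$ for all $s$ and $c$. In particular $P_j$ is nonnegative at the labels $(1\hat t_e)_{e\ni j}$. By (P), $\hat t$ meets the requirement at $j$.

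It remains to allow an error. The marginals above depend only on the *window* consisting of $j$, its neighbors and their edges. Up to renaming there are finitely many windows over all formulas, and the parameters of each form a compact set.

If no $\epsilon$ worked, some window would admit a convergent sequence of hypotheses whose errors tend to zero and whose decodings all violate $j$. The limit matches the marginals exactly, so its matrices $A_e$, $e\ni j$, are invertible. The $\hat X_e(s)$ then converge to label matrices, and the decodings eventually equal that of the limit. This contradicts the exact case. ∎

**Proof of Theorem 1.** Given a formula, run the learner within its time bound on samples from Lemma 4. Decode its output and accept if $\hat t$ is a solution. Reject if any step fails. An unsatisfiable formula is never accepted. By Lemma 5, a satisfiable one is accepted with probability at least $2/3-1/10$. ∎

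### 7.3 Secrecy of the tree

We now show that the final signs of the tree encode $\theta$, while a sparse random subset of them says almost nothing about it.

**Lemma 6** (Sharing a hidden bit). *In the tree for $\theta$, the product of the final signs is $(-1)^\theta$ with probability at least $3/5$. Suppose each final sign is shown independently with probability $\beta\le r$. Let $V_\theta$ be the joint law of all readings in the tree and of the signs shown, with their positions. Then*
$$\|V_0-V_1\|_1\le(38r)^h.$$

*Proof.* The law of the final bonds is obtained by applying $\Lambda$ level by level to $\nu_\theta$. The expected product of signs is a linear functional that is zero on products of $\xi$'s and one on products of $\omega$'s. On polynomials it is therefore evaluation at the point with all variables equal to $r$. Its value here is $(-1)^\theta(1-2z_h)/4$, where $z_0=r$ and $z_{i+1}=3z_i^2-2z_i^3\in[0,r]$. Since $(1-2r)/4\ge1/5$, the first claim follows.

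Let $\Psi_\theta(o)$ be the vector whose entry at $y$ is the probability of readings $o$ and final bonds $y$. It is obtained from the root vector $\nu_\theta\odot O_\theta(o_{\rm root}\mid\cdot)$ by applying the matrices $\Lambda\odot O_\theta(o_v\mid\cdot)$ down the tree. By Lemma 2, passing from $\theta=0$ to $\theta=1$ inserts $\Gamma$ twice on each internal bond and once on each final bond. Since $\Gamma^2=I$,
$$\Psi_1(o)=\Gamma^{\otimes3^h}\Psi_0(o).\tag{8}$$

Let $L$ be the channel that shows the sign of a bond with probability $\beta$ and otherwise shows a blank. By (4), $(L\Gamma-L)[\sigma,0]=0$ and $\|(L\Gamma-L)[\sigma,1]\|_1=\beta(1/r-2)\le1$. If $y$ has $F(y)$ flagged bonds, expanding the tensor product gives
$$\big\|(L\Gamma)^{\otimes3^h}[y]-L^{\otimes3^h}[y]\big\|_1\le2^{F(y)}-1.$$
Together with (8), this yields $\|V_0-V_1\|_1\le\mathbb E[2^F]-1$, where the expectation is in the tree for $0$.

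The flags form a branching process that starts with at most one individual. Its offspring generating function is $g(w)=1-14r+2r((1+w)^3-1)$. For $0\le u\le1$,
$$g(1+u)-1=2r(12u+6u^2+u^3)\le38ru.$$
Iterating $h$ times from $u=1$ gives $\mathbb E[2^F]-1\le(38r)^h$. ∎

### 7.4 Hiding a sampler

**Proof of Theorem 2.** We take $\alpha_0$ small enough for all the estimates below. This also makes $n\ge1/\alpha_0$ large. Let $r$ be a power of two in $[\alpha^{1/10},2\alpha^{1/10}]$, and put
$$p=r^2,\qquad h=\lceil\log_3n\rceil,\qquad s=\lceil2\log\log n\rceil.$$
Then $p\le1/(2k^2)$, and the rates in Lemma 3 satisfy $\beta\le r$ and $p'\le n^{-\log n}$.

*The network.* For each key bit $\theta_i$, take $100n+1$ independent trees for $\theta_i$. Let $C$ be the circuit that receives all the final signs, multiplies them within each tree, takes majorities to form an estimate $\hat\theta$, and runs $S(\hat\theta)$. It has size $O(n^3)$.

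Attach the circuit $C_s$ of Lemma 3 to the trees. Each gate becomes a node that holds the values on its wires. Its sensor shows these values with probability $p$ and otherwise shows a blank, so it is $p$-revealing. Each output becomes a node with a perfect sensor.

The network is bounded. All sensors are $\alpha$-revealing because $p\ge r^{10}\ge\alpha$. There are at least $n$ nodes and at most $O(n^3k^s)\le n^4$.

*The simulator.* By Lemma 3, a sample from $Q_\theta$ is a fixed randomized function of the tree readings and the $(p',\beta)$-leakage of $C$. We extend this function arbitrarily, subject to the same locality, to entries that cannot occur. We then change its argument in three steps.

1. Declare that no gate of $C$ is opened. This changes the law by at most $|C|p'=O(n^{3-\log n})$.
2. Replace the output $S(\hat\theta)$ by $S(\theta)$, run with the same coins. By Lemma 6 and Hoeffding's inequality, this changes the law by at most $\Pr(\hat\theta\ne\theta)\le ne^{-2n}$. The output is now independent of the tree readings and of the signs shown.
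3. Replace every tree by a tree for $0$. The $\ell_1$ distance between product laws is at most the sum of the distances between their factors (see, for example, [23, Lemma 1]). By Lemma 6, this changes the law by $O(n^2(38r)^h)$.

After these steps the key enters only through $y=S(\theta)$. The resulting procedure is $\mathrm{Sim}(y)$. With its coins fixed, each reading depends on at most $5^s=O(\log^5n)$ bits of $y$.

*The error.* We have $38r\le\alpha^{1/20}$, so $(38r)^h\le n^{-\log(1/\alpha)/32}$. Since $\log(1/\alpha)\le\log n$, the three errors sum to at most
$$n^{-\log(1/\alpha)/40}\le N^{-\log(1/\alpha)/160}.$$
This proves (1) with $c=1/160$. ∎

Corollaries 1 and 2 follow by choosing the sampler $S$, as shown in Appendix C.

## 8 Conclusion

Calibration decides whether Bayesian networks with measurement error can be learned efficiently in the worst case. With known revealing sensors, local estimation succeeds. With unknown ones, proper learning is NP-hard at every noise level, and improper learning has no algorithm polynomial in $N$ and $1/\alpha$ if one-way functions exist.

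Several questions remain. First, for fixed $\alpha$, Corollary 1 bounds the exponent from below but does not exclude an improper learner whose exponent grows with $1/\alpha$. Second, the networks of Theorem 2 have zeros in their tables, and we do not know whether improper learning is hard when all entries are bounded below. Finally, both constructions use more than two symbols, so the case of Boolean variables with unknown flip rates is not settled here.

## Appendix A. Leakage-tolerant circuits

We use the theorem of Ben-Or, Goldwasser and Wigderson [24] for three parties, over the field with four elements. Any function from three private inputs and finitely many fair coins to three private outputs is computed exactly by a protocol that uses fair coins. Conditional on all inputs and outputs, the law of each party's view depends only on that party's own input and output.

**Proof of Lemma 3.** We first describe one step $C\mapsto C'$. A *sharing* of a bit is a uniformly random triple of bits with that parity. Each wire of $C$ will carry a sharing, and $C'$ has three kinds of blocks.

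- Each input has an encoder, which produces a sharing of it.
- Each gate becomes the three-party protocol that takes sharings of its inputs to fresh independent sharings of its outputs. Party $i$ holds the $i$th shares. We write the protocol as a circuit in which every gate belongs to one party.
- Each output has a decoder, which adds the three shares.

There are finitely many types of block. Choose $k$ so that each has fewer than $k$ gates. Then $|C'|\le k|C|$.

We claim that the $(p,\beta)$-leakage of $C'$ can be simulated exactly from the $(k^2p^2,\beta+kp)$-leakage of $C$.

Call a gate block *broken* if at least two of its gates are opened. Call an encoder broken if any of its gates is opened or its input is shown. Decoders are always broken. These events are independent of each other and of the values on the wires. For a gate block the probability is at most $k^2p^2$, and for an encoder it is at most $\beta+kp$.

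The simulator thins the leakage of $C$ to obtain a set of broken blocks with exactly the right law. It then draws the pattern of openings in each block conditional on its status. It knows the value of every wire of $C$ that touches a broken block.

Given all wire values of $C$, the sharings are independent and uniform. Given all sharings, the interiors of the blocks are independent. An unbroken encoder shows nothing. An unbroken gate block shows part of at most one party's view, whose conditional law depends on only one share of each of its wires.

A wire with two unbroken ends therefore matters through at most two of its shares. These are uniform whatever its value. The simulator may thus use a uniform triple for each such wire, and a sharing of the known value for every other wire. It then draws what each block shows from its conditional law. This proves the claim.

For locality, give each wire three random bits, and overwrite the third to obtain the correct parity if either end is broken. Give each block its own further coins. What a block shows then depends only on its own entry in the leakage of $C$ and on those of its at most four neighbors.

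Now apply the step $s$ times. Starting from $(p,0)$ for $C_s$, the rates evolve by $p_{i+1}=k^2p_i^2$ and $\beta_{i+1}=\beta_i+kp_i$. Since $k^2p\le\frac12$, we have $p_{i+1}\le p_i/2$ and $k^2p_s=(k^2p)^{2^s}$. Hence $\beta_s\le2kp$ and $p_s\le2^{-2^s}$. Each block takes a constant number of operations on rationals whose length is $O(2^s)$ times that of $p$. ∎

## Appendix B. Learning with known sensors

**Proof of Proposition 1.** Let $\mu_v$ be the latent marginal on $v$ and its parents, a set of at most four nodes. The tensor product of their sensors is $\alpha^4$-revealing, as one sees by applying Definition 1 one coordinate at a time.

With $O(\gamma^{-2}\log N)$ samples we can estimate all the corresponding observed marginals to $\ell_1$ error $\gamma$. By linear programming, find the distribution $\hat\mu_v$ whose image under the sensors is closest to the estimate. Then $\|\hat\mu_v-\mu_v\|_1\le2\gamma/\alpha^4$.

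Let $\hat P_v$ be a conditional table of $\hat\mu_v$. The triangle inequality gives
$$\mathbb E\,\big\|\hat P_v(\cdot\mid x_{\mathrm{pa}(v)})-P_v(\cdot\mid x_{\mathrm{pa}(v)})\big\|_1\le2\|\hat\mu_v-\mu_v\|_1,$$
where the expectation is under the true network. Replace the tables one at a time in reverse topological order. The latent law, and hence the observed law, moves by at most $4N\gamma/\alpha^4$ in total. Take $\gamma=\epsilon\alpha^4/(4N)$. ∎

## Appendix C. Lower bounds for improper learners

**Proof of Corollary 1.** We follow the pattern of the cryptographic lower bounds in [9, 27]. If one-way functions exist, there is a stateless signature scheme for which no polynomial-time adversary with a signing oracle can sign a new message with non-negligible probability [25, 26].

For security parameter $\ell$, let $\theta$ be the signing key. Let $S(\theta)$ output a uniform message in $\{0,1\}^\ell$ together with its signature. Apply Theorem 2 with $n=\mathrm{poly}(\ell)$.

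Suppose a learner as in the statement exists. It uses $T\le\Delta^{-1/2}$ samples. A forger requests signatures on $T$ uniform messages, applies $\mathrm{Sim}$ to each signed message, and runs the learner. These data are within $T\Delta=o(1)$ of $Q_\theta^{\otimes T}$. With probability at least $2/3-o(1)$, the learner therefore returns a sampler within $1/2$ of $Q_\theta$.

Under $Q_\theta$, the output nodes hold a validly signed message outside any given list of $T$ messages with probability at least $1-\Delta-T2^{-\ell}$. One draw from the learned sampler is thus a forgery with overall probability at least $1/3-o(1)$. This is a contradiction. ∎

**Proof of Corollary 2.** For the first part, let $\theta$ be one bit. Let $S(\theta)$ be uniform on the strings of length $\ell=\Theta(n)$ with parity $\theta$. The output nodes show that $d_{\rm TV}(Q_0,Q_1)\ge1-2\Delta$.

With the simulator's coins fixed, any $N^{1/5}$ readings depend on $O(n^{4/5}\log^5n)<\ell$ output bits. These bits are uniform under both keys. The simulated marginals are therefore equal, and (1) gives the bound $2\Delta$.

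For the second part we use the parity argument of [19]. Let $\theta\in\{0,1\}^\ell$ with $\ell=\Theta(n)$, and let $S(\theta)=(x,\langle\theta,x\rangle\bmod2)$ for uniform $x$. Given a query $f$, put $\psi(y)=\mathbb E f(\mathrm{Sim}(y))$ and answer with the mean of $\psi$ under uniform $y$.

The difference between $\mathbb E\psi(S(\theta))$ and this answer is the Fourier coefficient of $\psi$ at $(\theta,1)$. By Parseval's identity it exceeds $\Delta$ in absolute value for at most $\Delta^{-2}$ keys. For every other key the answer is valid at tolerance $2\Delta$, by (1).

Distinct laws $Q_\theta$ are at distance at least $\frac12-2\Delta>\frac25$, so a hypothesis is within $1/5$ of at most one of them. With its coins fixed, a learner that makes $T$ queries therefore succeeds on at most $T\Delta^{-2}+1$ keys. Averaging over the coins gives
$$T\ge\Delta^2\big(\tfrac23\,2^\ell-1\big)=2^{\Omega(N^{1/4})},$$
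since $\Delta\ge2^{-O(\log^2N)}$ and $\ell=\Omega(N^{1/4})$. ∎
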